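\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\bx}{\underline{\boldsymbol{x}}_n}
\newcommand{\bX}{\underline{\boldsymbol{X}}_n}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\post}{\pi_n^{(\alpha)}}
\newcommand{\prior}{\widetilde{\pi}_n^{(\alpha)}}
\newcommand{\model}{\widetilde{Q}_n^{(\alpha)}}
\newcommand{\marg}{M_n^{(\alpha)}}

\begin{document}

\title{\bf Exponential Convergence of Bayes Pseudo-Posteriors:\\
One Inequality for Necessity and Sufficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A robust substitute for the Bayes posterior should retain the large sample behavior of the original.
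Ghosh, Majumder and Basu, extending a theorem of Barron, showed under a merging assumption that the
$R^{(\alpha)}$-posterior probability of a set is exponentially small exactly when the set is covered by
one part of exponentially small modified prior mass and another that can be tested with uniformly
exponential power. This paper gives a simpler proof of their theorem in its general set-up.
Necessity and sufficiency turn out to be the same elementary inequality, with the parameter and the
data exchanged, and one argument covers convergence in probability and with probability one.
Two-point models show that the exponents obtained cannot be improved.
\end{abstract}

\section{Introduction}
\label{SEC:intro}

Bayesian procedures are commonly judged by their behavior when the data come from a fixed true distribution.
The most basic requirement is that the posterior should withdraw its mass from wrong parameter values as the sample grows.
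Schwartz \cite{Schwartz} connected this requirement with the existence of tests,
and many sufficient conditions have been developed since; see \cite{BSW,GGR,Walker} and the review \cite{CR}.
These conditions typically give an exponential rate.
Barron \cite{Barron} found conditions that are also necessary for such a rate;
see \cite[Theorem 4.4.3]{GR} for independent and identically distributed (IID) data.

The ordinary posterior is, however, sensitive to outliers.
Ghosh and Basu \cite{GB} therefore replaced the log-likelihood by a criterion derived from the
density power divergence \cite{BHHJ}, which leads to the $R^{(\alpha)}$-posterior.
Ghosh, Majumder and Basu \cite{GMB} extended this construction to general, possibly dependent, observations.
Their main theorem \cite[Theorem 3.3]{GMB} is Barron's characterization for every $\alpha\geq0$,
the value $\alpha=0$ giving the ordinary posterior. Our subject is the proof of this theorem.

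\subsection{Background: The Existing Proofs}

The proof in \cite{GMB}, which its authors model on that of \cite{Barron},
rests on two lemmas with separate computations.
The sufficiency lemma writes the posterior as a quotient of two integrated likelihood ratios
and controls each of them under the true distribution, first in probability and then almost surely.
The necessity lemma uses the posterior itself as a test statistic
and estimates the prior mass of the parameters at which this test has poor power.

The work closest to ours is that of Xing and Ranneby \cite[Theorem 1 and Corollary 1]{XR},
who reproved Barron's theorem for the ordinary posterior with IID data.
They pass through an intermediate condition on the type II error integrated against the prior,
which they identify with a truncated moment of the numerator of the posterior.
Four estimates then lead to this condition and back from the two sides of Barron's equivalence,
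and the parameter set is split twice on the way.
In another direction, Kleijn \cite[Lemma 2.2 and Theorem 4.2]{Kleijn} obtained a short proof of a
sufficient condition for consistency in probability. He bounds the posterior under a prior predictive
distribution and only afterwards passes to the true one.
His Theorem 2.4 also gives an equivalence between testing and posterior concentration,
for prior-almost all parameters and without rates.

\subsection{The Contribution of This Paper}

We observe that the two sides of the equivalence concern two functions with values in $[0,1]$.
One is the type II error of a test, a function of the parameter.
The other is the posterior probability on the acceptance region, a function of the data.
They have the same mean, so neither can be small with high probability unless the other is.
This has the following consequences.

\begin{itemize}
\item A single inequality (Lemma \ref{LEM:exchange}), proved in a few lines, takes the place of
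the two lemmas of \cite{GMB} and of the four estimates of \cite{XR}.
Read in one direction it is necessity. Read in the other, and followed by a change of measure, it is sufficiency.

\item No intermediate condition is needed, and the numerator and denominator of the posterior
are not estimated separately. The two modes of convergence are treated in one argument.

\item The proof applies to the general set-up of \cite{GMB} and gives the same ranges of exponents as the proof there.
We show that these ranges are the best possible. We also correct a $\limsup$ in the printed statement (Remark \ref{REM:limsup}).
\end{itemize}

The earlier proofs are elementary too, and the gain lies in the structure of the argument rather than in a new tool.
The test and the splitting used for necessity are those of Barron's argument, as presented in \cite{GMB}.
The common mean of our two functions is the integrated error of \cite{XR},
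and the idea of postponing the change of measure is taken from \cite{Kleijn}.
What we add is the symmetric formulation, under which the two halves of the theorem no longer need separate estimates.
The only results used without proof are Tonelli's theorem and the first Borel--Cantelli lemma.
All proofs are in the Supplementary Material at the end of the paper.

\section{The $R^{(\alpha)}$-posterior under the General Set-up}
\label{SEC:setup}

We follow the notation of \cite{GMB}. For each $n\geq1$, the data $\bX$ are defined on a common probability space
$(\Omega,\mathcal{B}_\Omega,P)$ and take values in $(\chi_n,\mathcal{B}_n)$.
Their true distribution $G^n$ has density $g^n$ with respect to a $\sigma$-finite measure $\lambda^n$.
The parameter space $(\Theta_n,\mathcal{B}_{\Theta_n})$ carries a prior $\pi_n$ of total mass at most one.
Fix $\alpha\geq0$ and an $\alpha$-likelihood $q_n^{(\alpha)}(\bx|\bth)$, of which we use only the joint measurability.
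At $\alpha=0$ it equals $\log f^n(\bx|\bth)-n$, where $f^n$ is the model density.
For $S\in\mathcal{B}_n$ and $A\in\mathcal{B}_{\Theta_n}$, put
$$
Q_n^{(\alpha)}(S|\bth)=\int_S e^{q_n^{(\alpha)}(\bx|\bth)}\lambda^n(d\bx),
\qquad
\marg(S,A)=\int_A Q_n^{(\alpha)}(S|\bth)\,\pi_n(d\bth).
$$
As in \cite{GMB}, we assume throughout that $Z_n:=\marg(\chi_n,\Theta_n)$ is positive and finite.

The $\alpha$-modified prior and the $\alpha$-modified model are
\begin{equation}
\prior(A)=\frac{\marg(\chi_n,A)}{Z_n},
\qquad
\model(S|\bth)=\frac{Q_n^{(\alpha)}(S|\bth)}{Q_n^{(\alpha)}(\chi_n|\bth)}.
\label{EQ:model}
\end{equation}
The $R^{(\alpha)}$-marginal distribution is $\marg(S)=\marg(S,\Theta_n)/Z_n$.
Its density and the $R^{(\alpha)}$-posterior are
\begin{equation}
m_n^{(\alpha)}(\bx)=\frac{1}{Z_n}\int_{\Theta_n} e^{q_n^{(\alpha)}(\bx|\bth)}\pi_n(d\bth),
\qquad
\post(A|\bx)=\frac{\int_A e^{q_n^{(\alpha)}(\bx|\bth)}\pi_n(d\bth)}{Z_n\,m_n^{(\alpha)}(\bx)}.
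\label{EQ:post}
\end{equation}
Both $\prior(\cdot)$ and $\marg(\cdot)$ are probability measures.
Where a denominator is zero or infinite, $\model(S|\cdot)$ and $\post(A|\cdot)$ may be given any measurable values in $[0,1]$.

It was noted in \cite[Remark 2.1]{GMB} that (\ref{EQ:post}) is the ordinary posterior for the prior and model (\ref{EQ:model}).
We need this fact in the form
\begin{equation}
\int_A \model(S|\bth)\,\prior(d\bth)=\int_S \post(A|\bx)\,\marg(d\bx).
\label{EQ:Bayes}
\end{equation}
Indeed, after the denominators are cancelled, the two sides are the two iterated integrals of
$Z_n^{-1}\exp(q_n^{(\alpha)})$ over $S\times A$, which agree by Tonelli's theorem.
The cancellation is legitimate: each denominator has integral $Z_n$, under $\pi_n$ or $\lambda^n$,
and so is finite almost everywhere, and where it vanishes its numerator vanishes too.

\section{Exponential Convergence Results}
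\label{SEC:main}

\subsection{An Exchange Inequality for the Parameter and the Data}

Think of $S$ as the critical region of a test against the parameters outside $A$.
The following lemma concerns a fixed sample size and does not involve the true distribution.

\begin{lemma}
\label{LEM:exchange}
For $A\in\mathcal{B}_{\Theta_n}$ and $S\in\mathcal{B}_n$, define
$$
u(\bth)=I(\bth\notin A)\,\model(S^c|\bth),
\qquad
v(\bx)=I(\bx\notin S)\,\post(A^c|\bx),
$$
where $I$ denotes an indicator. Then, for all $s,t>0$,
\begin{align}
s\,\prior(u\geq s)&\leq t+\marg(v>t),\label{EQ:ex1}\\
s\,\marg(v\geq s)&\leq t+\prior(u>t).\label{EQ:ex2}
\end{align}
\end{lemma}

\subsection{Consistency of the $R^{(\alpha)}$-Posterior Probabilities}

The true distribution is linked to the marginal by Barron's notion of merging. For $\epsilon>0$, write
$$
D_{n,\epsilon}=\left\{\bx: m_n^{(\alpha)}(\bx)\leq e^{-n\epsilon}g^n(\bx)\right\},
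$$
and let ``i.o.'' stand for ``infinitely often''.

\begin{definition}
\label{DEF:merge}
The distributions $G^n$ and $\marg$ \emph{merge in probability} if $G^n(D_{n,\epsilon})\to0$ for each $\epsilon>0$.
They \emph{merge with probability one} if $P(\bX\in D_{n,\epsilon}\mbox{ i.o.})=0$ for each $\epsilon>0$.
\end{definition}

This is Definition 3.1 of \cite{GMB}, stated for the complementary events.
The conditions of \cite{GMB} on sets $A_n,B_n,C_n\in\mathcal{B}_{\Theta_n}$ and constants $b_n,c_n$ are as follows.

\begin{itemize}
\item[(A1)] $A_n\cup B_n\cup C_n=\Theta_n$ for all $n\geq1$.
\item[(A2)] $\prior(B_n)\leq b_n$ for all $n\geq1$.
\item[(A3)] There are $S_n\in\mathcal{B}_n$ with $G^n(S_n)\to0$ such that
$\model(S_n^c|\bth)\leq c_n$ for all $n\geq1$ and $\bth\in C_n$.
\item[(A3)$^\ast$] The same holds with $P(\bX\in S_n\mbox{ i.o.})=0$ in place of $G^n(S_n)\to0$.
\end{itemize}

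\begin{theorem}[Ghosh, Majumder and Basu; Barron for $\alpha=0$]
\label{THM:main}
Let $A_n\in\mathcal{B}_{\Theta_n}$, $n\geq1$, be arbitrary.
\begin{enumerate}
\item[(1)] Let $G^n$ and $\marg$ merge in probability. Then
\begin{equation}
\lim_{n\to\infty}P\left(\post(A_n^c|\bX)<e^{-nr}\right)=1
\label{EQ:prob}
\end{equation}
for some $r>0$ if and only if (A1), (A2) and (A3) hold for some $B_n,C_n$,
with $b_n=e^{-nr_1}$ and $c_n=e^{-nr_2}$ for some $r_1,r_2>0$.

\item[(2)] Let $G^n$ and $\marg$ merge with probability one. Then
\begin{equation}
P\left(\post(A_n^c|\bX)\geq e^{-nr}\mbox{ i.o.}\right)=0
\label{EQ:as}
\end{equation}
for some $r>0$ if and only if (A1), (A2) and (A3)$^\ast$ hold for some $B_n,C_n$,
with $b_n=e^{-nr_1}$ and $c_n=e^{-nr_2}$ for some $r_1,r_2>0$.
\end{enumerate}
In both parts, sufficiency holds with every positive $r<\min\{r_1,r_2\}$.
Necessity holds with all positive $r_1,r_2$ satisfying $r_1+r_2\leq r$, and does not require merging.
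\end{theorem}

\begin{remark}
\label{REM:limsup}
The arXiv version of \cite{GMB} prints (\ref{EQ:prob}) with $\limsup$, although its proof of necessity assumes the limit.
The printed ``if'' assertion follows from ours.
The printed ``only if'' assertion is false if taken literally.
To see this, let $A_n=\Theta_n$ for even $n$ and $A_n=\emptyset$ for odd $n$.
Under merging, $0<m_n^{(\alpha)}(\bX)<\infty$ with probability tending to one.
So, for every $r>0$, the probability in (\ref{EQ:prob}) tends to one along even $n$ and to zero along odd $n$.
Its $\limsup$ is one, but (A1)--(A3) with exponential $b_n,c_n$ would force it to converge.
If the $\limsup$ is retained, the equivalence becomes true on asking only for $\liminf_n G^n(S_n)=0$ in (A3).
Our proof gives this version as well.
\end{remark}

\section{Application: Two-Point Models and the Exponents}
\label{SEC:sharp}

Passing from (\ref{EQ:prob}) to the conditions and back loses a factor of two in the exponent.
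This is a feature of the conditions and not of the proof, as ordinary posteriors on two points already show.

\begin{proposition}
\label{PROP:sharp}
Let $r,r_1,r_2>0$, $b_n=e^{-nr_1}$ and $c_n=e^{-nr_2}$.
In each case below there is an example with $\alpha=0$ and $\chi_n=\Theta_n=\{0,1\}$
in which merging holds with probability one.
\begin{itemize}
\item[a)] If $r_1+r_2>r$, then (\ref{EQ:as}) can hold while no $B_n,C_n$ satisfy (A1)--(A3).
\item[b)] If $r\geq\min\{r_1,r_2\}$, then (A1), (A2) and (A3)$^\ast$ can hold while (\ref{EQ:prob}) fails.
\end{itemize}
\end{proposition}

\section{Concluding Remark}

The characterization of exponential consistency expresses the symmetry of Bayes' formula (\ref{EQ:Bayes})
between the parameter and the data. Merging has the single task of carrying an exponentially small probability
from the marginal to the true distribution.
Since the form of the $\alpha$-likelihood plays no part, the proof applies unchanged to any pseudo-posterior
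built from a jointly measurable loss with $0<Z_n<\infty$.
This normalization and the merging assumption are hypotheses of the theorem, here as in \cite{GMB},
and have to be checked in each application.

\bigskip
\begin{center}
{\Large\bf Supplementary Material}
\end{center}

\appendix
\section{Proofs of the Results of Section \ref{SEC:main}}

\subsection{Proof of Lemma \ref{LEM:exchange}}

The functions $u$ and $v$ take values in $[0,1]$, and (\ref{EQ:Bayes}) for $A^c$ and $S^c$ says that
$\int u\,d\prior=\int v\,d\marg$. Every $y\in[0,1]$ satisfies the usual Markov bounds
$$
s\,I(y\geq s)\;\leq\; y\;\leq\; t+I(y>t).
$$
Integrating the left bound for $y=u$ and the right bound for $y=v$ gives (\ref{EQ:ex1}).
Exchanging $u$ and $v$ gives (\ref{EQ:ex2}).
\hfill$\square$

\subsection{Proof of Theorem \ref{THM:main}}

Call a sequence of sets $E_n\in\mathcal{B}_n$ \emph{rare} if $G^n(E_n)\to0$ (for Part (1)),
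or if $P(\bX\in E_n\mbox{ i.o.})=0$ (for Part (2)).
In either sense, a sequence covered by finitely many rare sequences is rare.
So is any sequence with $\sum_n G^n(E_n)<\infty$, by the Borel--Cantelli lemma in Part (2).
Statements (\ref{EQ:prob}) and (\ref{EQ:as}) say that
$$
T_n=\left\{\bx:\post(A_n^c|\bx)\geq e^{-nr}\right\}
$$
is rare. Below, $u$ and $v$ are the functions of Lemma \ref{LEM:exchange} for $A=A_n$ and $S=S_n$.

\medskip\noindent
\emph{Necessity.}
Let $T_n$ be rare and $r_1+r_2\leq r$. Take
$$
S_n=T_n,\qquad B_n=\{u\geq c_n\},\qquad C_n=A_n^c\setminus B_n.
$$
Then (A1) holds by construction, and so does (A3) or (A3)$^\ast$, respectively.
Since $v\leq e^{-nr}$ everywhere, (\ref{EQ:ex1}) with $s=c_n$ and $t=e^{-nr}$ gives
$\prior(B_n)\leq e^{-nr}/c_n\leq b_n$, which is (A2).

\medskip\noindent
\emph{Sufficiency.}
Let $S_n$ be the rare sequence in (A3) or (A3)$^\ast$, and take $r,\epsilon>0$ with $r+\epsilon<\min\{r_1,r_2\}$.
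Since $u\leq c_n$ on $A_n\cup C_n$, (A1) and (A2) give $\prior(u>c_n)\leq b_n$.
On $E_n=T_n\setminus(S_n\cup D_{n,\epsilon})$ we have $g^n\leq e^{n\epsilon}m_n^{(\alpha)}$ and $v\geq e^{-nr}$.
Hence (\ref{EQ:ex2}) with $s=e^{-nr}$ and $t=c_n$ gives
$$
G^n(E_n)\;\leq\; e^{n\epsilon}\marg\left(v\geq e^{-nr}\right)\;\leq\; e^{n(r+\epsilon)}(b_n+c_n).
$$
This is summable, so $E_n$ is rare. By merging, $D_{n,\epsilon}$ is rare too.
Therefore $T_n\subseteq S_n\cup D_{n,\epsilon}\cup E_n$ is rare.
\hfill$\square$

\medskip
For the version in Remark \ref{REM:limsup}, note that (\ref{EQ:prob}) with $\limsup$ means $\liminf_n G^n(T_n)=0$.
Necessity is unchanged, because $S_n=T_n$.
For sufficiency, the last inclusion gives $G^n(T_n)\leq G^n(S_n)+o(1)$.

\section{Proof of the Result of Section \ref{SEC:sharp}}

\subsection{Proof of Proposition \ref{PROP:sharp}}

Let $\lambda^n$ be counting measure, $\bX\equiv0$ and $A_n=\{0\}$.
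Give the parameters $1$ and $0$ prior masses $p_n$ and $1-p_n$, with $\sup_n p_n<1$,
and let $f^n(0|0)=1$ and $f^n(0|1)=w_n$.
At $\alpha=0$ the modified prior and model are the original ones.
Since $m_n^{(0)}(0)\geq1-p_n$ and $g^n(0)=1$, merging holds with probability one. Moreover,
$$
\pi_n^{(0)}(A_n^c|\bX)=\frac{p_nw_n}{1-p_n+p_nw_n}.
$$

For (a), choose $\rho_i\in(0,r_i)$ with $\rho_1+\rho_2>r$, and put $p_n=e^{-n\rho_1}$ and $w_n=e^{-n\rho_2}$.
Then (\ref{EQ:as}) holds. As $p_n>b_n$, (A2) forces $1\notin B_n$.
If $G^n(S_n)\to0$, then for large $n$ we have $0\notin S_n$,
and so $\widetilde{Q}_n^{(0)}(S_n^c|1)\geq w_n>c_n$.
Thus (A3) forces $1\notin C_n$ for large $n$, and (A1) fails.

For (b), if $r_1\leq r_2$, take $p_n=b_n$, $w_n=1$, $B_n=\{1\}$ and $C_n=S_n=\emptyset$.
The posterior probability of $A_n^c$ is then $b_n\geq e^{-nr}$.
If $r_2<r_1$, take $p_n=3/4$, $w_n=c_n$, $B_n=\emptyset$ and $C_n=S_n=\{1\}$.
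It is then $3c_n/(1+3c_n)\geq c_n\geq e^{-nr}$ for large $n$.
In both cases (A1), (A2) and (A3)$^\ast$ hold and (\ref{EQ:prob}) fails.
\hfill$\square$

\end{document}
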